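# How large must the optimal reinsurance linear problem be? A sharp exponent for the robust absolute deviation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balbás, Balbás, Balbás and Heras (2015) turned optimal reinsurance under uncertainty into a linear problem for the robust CVaR, and named the robust absolute deviation as another case covered by their method. We study how many inequalities this case requires. Claims take $n$ values in $[0,1]$ and the premium principle is linear. A single linear problem, in which the premium enters only the objective, must give the optimal value within $\varepsilon$ for every premium.

There are two results. If the priors are restricted only by an upper bound on their density, no exact linear problem exists in general, but $O(n+\log(1/\varepsilon))$ inequalities suffice, and the logarithm is necessary. If some expectations are also known, a uniform grid gives $O(n/\varepsilon)$ inequalities, and this exponent is optimal: for every $\gamma>0$ and all small $\varepsilon$, some example with $n\le\varepsilon^{-\gamma}$ requires $\varepsilon^{-1+\gamma}$ inequalities. The lower bounds assume that the weight of expected wealth in the objective exceeds one. They use no hypothesis from complexity theory.

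KEY WORDS. Optimal Reinsurance, Uncertainty, Robust Absolute Deviation, Linear Problem, Nonnegative Rank.

A.M.S. CLASSIFICATION SUBJECT. 91G05, 90C05, 68Q17.

JEL CLASSIFICATION. G22, C61.

## 1. INTRODUCTION

The theory of optimal reinsurance founded by Borch (1960) and Arrow (1963) takes the distribution of claims as given. Balbás et al. (2015) replaced it by a set of priors with bounded densities. One of their main findings is that, for the robust Conditional Value at Risk (CVaR), the problem is equivalent to a linear one. Their Section 5 lists the robust absolute deviation among the risk functions to which the method applies. Their Section 2.1 indicates that the main results extend to other convex sets of priors.

Later treatments of multiple priors include Asimit et al. (2019) and Birghila et al. (2023). Bernard et al. (2026) obtain linear problems for distortion risk measures and finitely many priors. Postek et al. (2016) give tractable reformulations for many pairs of risk measure and uncertainty set. We know of no published lower bound on the size of the linear problem in robust reinsurance.

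Our first objective is to examine the absolute deviation under the priors of Balbás et al. (2015). For a single prior it is a standard example of a risk function handled by linear programming (Konno and Yamazaki, 1991). We show that its robust version needs one quadratic constraint, which can be approximated cheaply but cannot be removed.

Our second and main objective is to find the cost of adding known expectations to the set of priors. This leaves the order of the size unchanged for the robust CVaR. For the robust absolute deviation, it raises the worst-case dependence on the accuracy from $\log(1/\varepsilon)$ to $\varepsilon^{-1+o(1)}$.

The source of the difficulty is a product of two linear functions of the prior. Optimizing such a product over a polytope is NP-hard (Matsui, 1996), but $O(\varepsilon^{-1/2})$ convex subproblems give accuracy $\varepsilon$ (Vavasis, 1992). One might therefore expect the exponent $1/2$. The true exponent is $1$.

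We use the link between linear problems and nonnegative rank found by Yannakakis (1991) and extended to approximations by Braun, Fiorini, Pokutta and Steurer (2015) and Braun, Pokutta and Zink (2015). The closest techniques are those of Chan et al. (2016) and Kothari et al. (2017), which reduce nonnegative factorizations to functions of few bits. Those reductions lose a constant factor in the exponent of the size. Kwan et al. (2022) obtain nearly maximal lower bounds, but for exact descriptions of other polytopes. The new step here is to keep track of ordinary rank through the reduction, and then to extract an almost triangular matrix from the factorization. This avoids the loss in the exponent.

Section 2 defines the problem and its linearizations. Section 3 gives the upper bounds and settles the first objective (Theorem 3). Section 4 constructs bilinear inequalities with large approximate nonnegative rank (Theorem 6). Section 5 turns them into a reinsurance problem and proves the main result (Theorem 7). Section 6 concludes. Apart from linear programming duality and linear algebra, the main proof uses only Bonami's inequality, which is stated where needed.

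## 2. THE REINSURANCE PROBLEM AND ITS LINEARIZATIONS

**2.1. The set of priors.** Total claims take the values $0\le I_1<\dots<I_n\le1$. Random variables and measures are vectors in $\mathbb R^n$, and $|q|$ is the total mass of $q\ge0$. Fix a strictly positive probability vector $P_0$ and a vector $R\ge1$, and put $r=RP_0$ componentwise. The set of priors of Balbás et al. (2015) is

$$\{p:\ 0\le p\le r,\ |p|=1\}.\tag{1}$$

We call it an *envelope*. A *constrained envelope* is the intersection of (1) with an affine subspace through $P_0$. It describes an insurer who also knows the expectations of certain functions of the claims. The set of priors $\mathcal P$ will always be of this kind.

**2.2. The contracts and the objective.** A contract is a sensitivity $x$ with $H\le x\le1$, where the measurable floor $0\le H\le1$ limits moral hazard. The retained risk is $y_\tau=\int_0^{I_\tau}x$. The feasible retentions form a polytope $Y\subset[0,1]^n$, described by $2n$ bounds on the increments of $y$. Put

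$$AD_p(y)=E_p|y-E_py|,\qquad RAD(y)=\max_{p\in\mathcal P}AD_p(y),\qquad U(y)=\max_{p\in\mathcal P}E_py .$$

Since $AD_p(y)=2E_p(y-E_py)^+$, we have

$$AD_p(y)=2\max_{0\le q\le p}\big(\langle q,y\rangle-|q|\langle p,y\rangle\big).\tag{2}$$

A linear premium principle charges $\langle\pi,I-y\rangle$ for some $\pi\ge0$. If $w>0$ is the weight of the robust expected wealth, Problem (25) of Balbás et al. (2015) becomes

$$\varphi(\pi)=\min_{y\in Y}V(y,\pi),\qquad V(y,\pi)=RAD(y)+wU(y)+w\langle\pi,I-y\rangle.\tag{3}$$

**2.3. Linearizations.**

**Definition 1.** An *$\varepsilon$-linearization of size $L$* consists of a polyhedron $Q$, in any dimension, given by $L$ inequalities and any number of equations, and a linear map $C$, such that

$$\hat\varphi(\pi)=\min_{v\in Q}\langle C\pi,v\rangle$$

satisfies $|\hat\varphi(\pi)-\varphi(\pi)|\le\varepsilon$ for every probability vector $\pi$.

The pair $(Q,C)$ may depend in any way on all the data except $\pi$, and its variables need not represent contracts. Some datum has to vary, since a single number is the value of a trivial linear problem. The double dual of Balbás et al. (2015) has this form when the premium is linear. Problems with the premium on the right-hand side take this form after dualization.

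The *nonnegative rank* of a matrix is the least number of nonnegative matrices of rank one that add up to it. The next lemma is a form of Yannakakis' argument.

**Lemma 1.** *Given an $\varepsilon$-linearization of size $L$, the matrix $V(y,\pi)-\hat\varphi(\pi)+\varepsilon$, indexed by $y\in Y$ and probability vectors $\pi$, has nonnegative rank at most $L+n$.*

*Proof.* On probability vectors we may write $V(y,\pi)+\varepsilon=\langle g_y,\pi\rangle$, and this is at least $\hat\varphi(\pi)$. The minimax theorem for linear problems gives $v_y\in Q$ with $C^{\top}v_y\le g_y$. The entry of the matrix is

$$\langle g_y-C^{\top}v_y,\pi\rangle+\big(\langle C\pi,v_y\rangle-\hat\varphi(\pi)\big).$$

The first term is a sum of $n$ nonnegative products. By duality, the second is a combination of the $L$ slacks of $v_y$, with nonnegative multipliers that depend only on $\pi$. ∎

## 3. DUAL APPROACH AND UPPER BOUNDS

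Let $0<\varepsilon\le1/2$. Suppose that $RAD$ is within $\varepsilon$ on $Y$ of $\max_l\max_{z\in Z_l}\langle z,y\rangle$, where $Z_l$ is a linear image of a nonempty polytope with $L_l$ inequalities. By duality, the condition $\theta\ge\max_{z\in Z_l}\langle z,y\rangle$ can be written with auxiliary variables and $L_l+1$ inequalities. The same applies to $U$. Hence there is an $\varepsilon$-linearization of size $O(n+\sum_l(L_l+1))$. It is valid for all $\pi\ge0$, and its solution is a $2\varepsilon$-optimal retention.

**Proposition 2.** *For every constrained envelope there is an $\varepsilon$-linearization of size $O(n/\varepsilon)$.*

*Proof.* For $t\in\varepsilon\mathbb Z$ put

$$Z_t=\{2(q-tp):\ p\in\mathcal P,\ 0\le q\le p,\ t-\varepsilon/2\le|q|\le t+\varepsilon/2\}.$$

Only $O(1/\varepsilon)$ of these sets are nonempty, and each uses $O(n)$ inequalities. Replacing $|q|$ by $t$ changes (2) by at most $\varepsilon$. ∎

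**Theorem 3.** *Let $\mathcal P$ be the envelope (1).*

*a) For every $y\in\mathbb R^n$,*

$$RAD(y)=\max\{2\langle z-z',y\rangle:\ 0\le z\le(1-t)r,\ \ 0\le z'\le tr,\ \ |z|=|z'|\le t(1-t)\}.\tag{4}$$

*b) There is an $\varepsilon$-linearization of size $O(n+\log(1/\varepsilon))$.*

*c) Fix $w>1$. There is an example with $n=3$ and $R=2$ in which every $\varepsilon$-linearization has size at least $\frac12\log_2(1/\varepsilon)-O(1)$. In particular, it has no exact linearization.*

*Proof.* a) Given $p\in\mathcal P$, let $q$ be its restriction to $\{y>E_py\}$. Then $t=|q|$, $z=(1-t)q$ and $z'=t(p-q)$ are feasible in (4) and give the value $AD_p(y)$.

Conversely, take a feasible point with $0<t<1$, since the other cases give zero. Let $q\le r$ place mass $t$ on the largest values of $y$, and let $q'\le r$ place mass $1-t$ on the smallest ones. As $|r|\ge1$, we can arrange that $p=q+q'\le r$, and that some $c$ satisfies $y\ge c$ on the support of $q$ and $y\le c$ on that of $q'$. The measures $z/(1-t)$ and $z'/t$ are bounded by $r$ and have masses at most $t$ and $1-t$. Therefore

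$$\langle z-z',y\rangle=\langle z,y-c\rangle+\langle z',c-y\rangle\le(1-t)\langle q,y-c\rangle+t\langle q',c-y\rangle=\langle q,y\rangle-t\langle p,y\rangle ,$$

and (2) applies.

b) We use the tent map expansion of the parabola, as in Yarotsky (2017). Put $g(t)=t(1-t)$ and $t_0=t$, and impose $0\le t_l\le\min(2t_{l-1},2-2t_{l-1})$ for $l=1,\dots,k$. Then $4g(t_{l-1})\ge t_l+g(t_l)$, with equality when $t_l$ is largest. So the maximum of $\sum_{l=1}^k4^{-l}t_l$ lies between $g(t)-4^{-k-1}$ and $g(t)$. Substitute this sum for $t(1-t)$ in (4). Scaling down $z$ and $z'$ shows that the value falls by at most $2\cdot4^{-k-1}$ on $Y$.

c) Take $I=(0,\frac12,1)$ and $P_0=(\frac25,\frac12,\frac1{10})$, and let $H$ be the indicator of $[0,\frac12]$. Then $y=(0,\frac12,\frac{1+x}2)$ with $0\le x\le1$, and

$$AD_p(y)=\max\{p_1(1-p_1+p_3x),\ p_3(p_1+(1-p_3)x)\}.$$

The first expression has maximum $(1+x/5)^2/4$, attained at $p_3=\frac15$ and $p_1=\frac12+\frac x{10}$. The second is at most $4(1+x)/25$, which is smaller. Also $U(y)=\frac12+\frac x{10}$.

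Thus the optimal $x$ is $25w\pi_3-5(1+w)$ whenever this lies in $[0,1]$. It follows that $\varphi$ is a strictly concave quadratic on a segment of probability vectors. On that segment $\hat\varphi$ has at most $2^L$ affine pieces, because $Q$ has at most $2^L$ nonempty faces. Each piece has length $O(\sqrt\varepsilon)$. ∎

**Remark 1.** By c), the sub-gradient of the robust absolute deviation cannot in general be given by finitely many linear constraints, even with three states. Its mention in Section 5 of Balbás et al. (2015) needs this qualification, and (4) supplies the missing constraint.

**Remark 2.** Known expectations are harmless for two other risk functions. The robust CVaR at level $\mu$ is the maximum of $\langle z,y\rangle$ subject to $|z|=1$, $0\le z\le p/(1-\mu)$ and $p\in\mathcal P$. So it has an exact linearization of size $O(n)$.

The robust standard deviation is the maximum of $\langle z,y\rangle$ subject to $\sum z_\tau=0$, $z_\tau^2\le p_\tau q_\tau$, $q\ge0$, $|q|\le1$ and $p\in\mathcal P$. By Ben-Tal and Nemirovski (2001), each of these $n$ cones has a relaxation with $O(\log(1/\varepsilon))$ linear inequalities that implies $|z_\tau|\le\sqrt{p_\tau q_\tau}+\varepsilon(p_\tau+q_\tau)/2$. Cauchy–Schwarz, applied to $\langle z,y-E_py\rangle$, bounds the error by $\varepsilon$. So size $O(n\log(1/\varepsilon))$ suffices.

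## 4. ON THE EXISTENCE OF HARD BILINEAR INEQUALITIES

We will construct inequalities $\sigma\ge0$ that involve the difference $\Delta$ of two $k$-bit numbers. Each has one short proof when $\Delta\le0$ and another when $\Delta\ge0$. A small nonnegative factorization will be forced to choose between them according to the sign of $\Delta$. The matrix that records this choice is almost triangular, so its rank is large.

**4.1. An instrumental lemma.** A *conjunction of width at most $d$* is the indicator that at most $d$ specified bits take specified values. A *conical $d$-junta* is a nonnegative combination of such conjunctions. For a set $\alpha$ of coordinates, put $\chi_\alpha(z)=(-1)^{\sum_{t\in\alpha}z_t}$ and $\hat f(\alpha)=E(f\chi_\alpha)$, under the uniform distribution. The inequality of Bonami (1970) says that

$$\sum_\alpha(p-1)^{|\alpha|}\hat f(\alpha)^2\le\|f\|_p^2,\qquad1<p\le2.\tag{5}$$

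A *table* is an element $T$ of $\{0,1\}^{n'\times N}$, and a *pointer* is an element $\omega$ of $\{1,\dots,N\}^{n'}$. Write $T_\omega=(T_{t,\omega_t})_{t\le n'}$. The following lemma is a variant of the approximations of Chan et al. (2016) and Kothari et al. (2017).

**Lemma 4.** *For every integer $K\ge1$ there is an integer $d$ with the following property. Fix $C$, let $N$ be large enough, and let $n'\le(\ln N)^C$. Let $B$ be a function from tables to $[0,1]$, and let $T$ be uniform. With probability at least $1-N^{-K}$ over a uniform pointer $\omega$, the function $f(z)=E[B(T)\mid T_\omega=z]$ is uniformly within $N^{-K}$ of a conical $d$-junta.*

*Proof.* Put $d_0=6K+6$. The number $\hat f(\alpha)$ is the coefficient of $B$ at the set of cells $\{(t,\omega_t):t\in\alpha\}$. Parseval's identity gives $E_\omega|\hat f(\alpha)|\le N^{-|\alpha|/2}$. Hence $\sum_{|\alpha|>d_0}|\hat f(\alpha)|$ has expectation at most $N^{-d_0/3}$, and

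$$\sum_{|\alpha|>d_0}|\hat f(\alpha)|\le N^{-K-1}\tag{6}$$

except with probability at most $N^{-K-1}$.

Build a decision tree on $z$. At a node, let $f'$ be the restriction of $f$ given by the previous answers, and let $\bar f$ be its mean. If $\bar f\ge N^{-K-1}$ and some set $\alpha$ of free coordinates satisfies

$$1\le|\alpha|\le d_0,\qquad|\hat f'(\alpha)|>N^{-|\alpha|/4}\bar f,\tag{7}$$

query all the bits of one such set. Otherwise stop.

To bound the depth, fix a sequence of disjoint sets and of answers, and reveal $\omega$ on these sets in turn. Before a given step, the revealed cells and the answers determine a restriction $B'$ of $B$ with mean $\bar f$. If $\bar f\ge N^{-K-1}$, then (5) with $p=1+1/\ln N$ bounds the sum of the squared coefficients of $B'$ of degree $t$ by

$$(\ln N)^t\bar f^{\,2/p}\le e^{2K+2}(\ln N)^t\bar f^{\,2}.$$

By Markov's inequality, a given set of size $t$ satisfies (7) with conditional probability at most $e^{2K+2}(N^{-1/2}\ln N)^t$. The sum of these bounds over all sets and answers is at most $N^{-1/3}$. So some branch has $3K+3$ steps with probability at most $N^{-K-1}$.

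Assume that no such branch exists and that (6) holds. At each leaf, the part of $f'$ of degree above $d_0$ is at most $N^{-K-1}$ in absolute value. There are two cases.

If $\bar f<N^{-K-1}$, every coefficient of the nonnegative function $f'$ is at most $\bar f$ in absolute value. Then $f'\le N^{-K}$, and we replace it by zero.

Otherwise $\sum_{1\le|\alpha|\le d_0}|\hat f'(\alpha)|\le\bar f$. The part of degree at most $d_0$ is then a nonnegative combination of $1$ and functions $1\pm\chi_\alpha$, so it is a conical $d_0$-junta.

Multiply by the indicators of the leaves and add. This proves the lemma with $d=(3K+3)d_0$. ∎

**4.2. Parameters.** Fix an integer $K\ge1$, and let $d\ge5$ be given by Lemma 4 for the exponent $2K+2$. Let $N$ be a large power of two, and put

$$k=K\log_2N,\qquad\delta=N^{-K-2}.$$

The symbol $\mathrm{poly}$ denotes a quantity bounded by a power of $k$ whose exponent depends only on $K$. We write $X\approx X'$ if $|X-X'|\le\mathrm{poly}\cdot\delta$.

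For $i,j\in\{0,1\}^k$ define

$$a(i)=\frac1N\sum_{l=1}^k2^{-l}i_l,\qquad\rho_l=\frac{2^{-l}(i_l-j_l)}N,\qquad\Delta=a(i)-a(j)=\sum_l\rho_l .$$

Thus $|\Delta|\le1/N$. Reading $i$ and $j$ as binary integers, we have $\Delta=N\delta(i-j)$.

A function of $(j,i)$ is *tame* if it is bounded by $\mathrm{poly}$ and is a polynomial in the bits, of degree bounded in terms of $K$. As a matrix, a tame function has rank at most $\mathrm{poly}$, since each monomial has rank at most one.

**4.3. The array.** We next write $\Delta$ as a sum of terms that depend on five bits each. The equations below have the local solvability used in proof complexity, for instance by Grigoriev (2001).

A *numeral* is a string of $O(k)$ bits with place values $\delta,2\delta,4\delta,\dots$, just long enough to represent every multiple of $\delta$ in $[0,k^4]$. Consider an array $(\xi_{l\kappa})$ with $k$ rows and $d+2$ columns, each entry being the difference of two numerals. Give each row and each column its own *slack* $\nu$, also a difference of two numerals. Consider the equations

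$$\rho_l-\sum_\kappa\xi_{l\kappa}-\nu^{\rm row}_l=0,\qquad\qquad\sum_l\xi_{l\kappa}-\nu^{\rm col}_\kappa=0.\tag{8}$$

Each left side is a signed sum of bits multiplied by place values.

Split each equation into binary adders. Treat its positive and negative terms separately, from the lowest place upwards. While a place holds several bits, replace three of them (two, if only two remain) by a new bit $z'$ in that place and a new bit $z''$ in the next place. The *residual* of this step is the sum of the replaced bits minus $z'+2z''$. At the end each side has at most one bit per place, and the differences between the two sides are the last residuals.

The left side of the equation is identically the sum of the residuals, multiplied by signed place values. If the equation holds, evaluating the adders makes every residual zero. A place sends at most half as many bits to the next place as it held, so the place values and the number of steps are bounded by $\mathrm{poly}$.

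Let $z$ collect the bits of the entries, the slacks and the adders. Adding the left sides of (8) cancels the entries and gives an identity

$$\Delta=\sum_t\psi_t,$$

valid for all $(j,i,z)$. Each $\psi_t$ is a signed place value times a slack bit or a residual, so it depends on at most five bits. Put $A^\pm=\sum_t\psi_t^\pm$, using positive and negative parts. Then

$$A^+-A^-=\Delta,\qquad0\le A^\pm\le\mathrm{poly}.\tag{9}$$

Given $(j,i)$, encode a real array $\xi$ as a bit string $z(\xi)$ as follows. Truncate its entries to $[-k^2,k^2]$ and round them to multiples of $\delta$. Choose the slacks so that (8) holds. Represent every signed number with one of its two numerals equal to zero, and evaluate the adders.

We say that entry bits are *owned* by their row, and that slack and adder bits are owned by the row or column of their equation. A bit owned by row $l$ depends only on that row of $\xi$ and on $i_l,j_l$. A bit owned by a column depends only on that column.

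Let $\mathcal Z$ be the space of arrays whose row and column sums all vanish. The entries with $l,\kappa\ge2$ are coordinates on $\mathcal Z$. Let $\xi^0\in\mathcal Z$ have independent coordinates with a fixed $C^\infty$ density supported in $[-1,1]$. For a row $v$, let $E_v$ denote expectation when

$$z=z\big(\xi^0+(\rho-\Delta e_v)\otimes e_1\big),$$

where the $e_l$ are the standard basis vectors.

For a set $\alpha$ of at most $d$ bits of $z$, let $v(\alpha)$ be the first row that owns none of them. Define a linear functional $\tilde E$ on polynomials in $z$ of degree at most $d$ by

$$\tilde E\chi_\alpha=E_{v(\alpha)}\chi_\alpha .$$

Both $E_v$ and $\tilde E$ depend on $(j,i)$. There are only $\mathrm{poly}$ such sets $\alpha$, so

$$\tilde E1=1,\qquad|\tilde Ef|\le\mathrm{poly}\cdot\max|f|.\tag{10}$$

**Lemma 5.** *a) Under each $E_v$, we have $A^+\approx\Delta^+$ and $A^-\approx\Delta^-$ with probability one.*

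*b) Let $\chi$ be a function of the bits in $\alpha$, with $|\alpha|\le d$ and $|\chi|\le1$. Then $\tilde E\chi\approx E_{v(\alpha)}\chi+\Delta g_\chi$ for a tame $g_\chi$.*

*c) $\tilde EA^+\approx\Delta g$ for a tame $g$.*

*Proof.* a) No truncation occurs for large $k$. Before rounding, the column sums are zero and the row sums are $\rho-\Delta e_v$. So the slack of row $v$ is $\approx\Delta$, all other slacks are $\approx0$, and all residuals vanish.

b) Expand $\chi$ in the at most $2^d$ functions $\chi_{\alpha'}$ with $\alpha'\subset\alpha$. It is then enough to prove that $E_v\chi-E_{v'}\chi\approx\Delta\cdot(\text{tame})$ whenever neither $v$ nor $v'$ owns a bit of $\alpha$.

Let $O$ be the set of rows that own bits of $\alpha$, and choose a column $\kappa\ge2$ that owns none. Then $\chi(z(\xi))$ does not depend on the entries $\xi_{l\kappa}$ with $l\notin O$. Split $\rho=\rho'+\rho''$ into its parts on and off $O$, with sums $\Delta'$ and $\Delta''$. Define two elements of $\mathcal Z$ and a function on $\mathcal Z$ by

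$$\zeta=(\rho''-\Delta''e_{v'})\otimes(e_1-e_\kappa),\qquad\zeta'=(e_{v'}-e_v)\otimes(e_1-e_\kappa),$$

$$\Theta(\cdot)=E\,\chi\Big(z\big(\xi^0+(\rho'-\Delta'e_{v'})\otimes e_1+\cdot\big)\Big).$$

The changes in column $\kappa$ do not affect $\chi$, so

$$E_v\chi-E_{v'}\chi=\Theta(\zeta+\Delta\zeta')-\Theta(\zeta)=\Delta\int_0^1\partial_{\zeta'}\Theta(\zeta+t\Delta\zeta')\,dt.$$

The function $\Theta$ is the convolution of a function bounded by one with a smooth product density. Its partial derivatives of any fixed order are therefore bounded by a constant. It depends on $(j,i)$ only through the bits $i_l,j_l$ with $l\in O$.

Fix those bits. The entries of $\zeta+t\Delta\zeta'$ are $O(1/N)$ and are affine in the remaining bits. Replacing $\partial_{\zeta'}\Theta$ by its Taylor polynomial of degree $K+1$ at zero costs at most $\mathrm{poly}\cdot N^{-K-2}$, and makes the integral tame. Finally, multiply by the indicators of the at most $2^{2d}$ values of the fixed bits, and add.

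c) Apply b) to each $\psi_t^+$, after rescaling, and separately for each value of the bits of $(j,i)$ that it contains. Let $\alpha$ be the set of its bits in $z$. Then $E_{v(\alpha)}\psi_t^+\approx0$. Indeed, a residual vanishes, and a slack bit in $\alpha$ is owned by a row or column other than $v(\alpha)$, whose slack is $\approx0$. ∎

**4.4. The selector.** Let $\Lambda$ be a power of $k$, to be fixed below. Introduce bits $b_1,\dots,b_{\Lambda-1}$ and $b'_1,\dots,b'_\Lambda$, and put $b_0=0$ and $b_\Lambda=1$. Define

$$s=\sum_{t=1}^\Lambda b'_t(1-b_{t-1})b_t,\qquad s'=\sum_{t=1}^\Lambda(1-b'_t)(1-b_{t-1})b_t,\qquad D=\sum_{t=1}^\Lambda b_{t-1}(1-b_t).$$

The sequence $b$ goes up once more than it goes down, so

$$s+s'=1+D.\tag{11}$$

By (9) and (11), the function that we need has two expressions,

$$\sigma:=A^+-\Delta s+\frac DN=A^-+\Delta s'+\Big(\frac1N-\Delta\Big)D.\tag{12}$$

The first shows that $\sigma\ge0$ when $\Delta\le0$, and the second shows it when $\Delta\ge0$.

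For $c\in\{0,1\}$, let $\mu_c$ denote expectation under the following distribution. Choose $t$ uniformly in $\{1,\dots,\Lambda\}$, let $b$ jump from $0$ to $1$ at $t$ only, and put $b'=ce_t$. Then $s=c$ and $D=0$. Moreover, every conjunction $\chi$ of width at most $d$ satisfies

$$|\mu_1\chi-\mu_0\chi|\le d/\Lambda.\tag{13}$$

**Theorem 6.** *Fix $K$ and let $N$ be a large power of two. There exist an integer $m\in[N,N^6]$, a set $\mathcal B\subset\{0,1\}^m$, a point $u^0\in\mathcal B$, a linear function $a$ on $\mathbb R^m$, and a finite family $\mathcal F$ of pairs $(f,s)$ of linear functions with coefficients bounded by $\mathrm{poly}$, such that the following holds for $W=\operatorname{aff}(\mathcal B)\cap\mathbb R^m_+$.*

*a) $W\subset[0,1]^m$, and $0\le a\le1$ on $W$. Each $(f,s)\in\mathcal F$ satisfies $s\ge0$ on $W$, $s(u^0)=0$ and $\min_W(f-as)=0$.*

*b) Every nonnegative matrix on $\mathcal F\times\mathcal B$ whose entries are within $\delta$ of $f(u)-a(u)s(u)$ has nonnegative rank at least $N^K/\mathrm{poly}$.*

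*Proof.* (i) *The polytope.* Let $n'\le\mathrm{poly}$ be the number of bits in $(z,b,b')$. To each $i\in\{0,1\}^k$ and each table $T\in\{0,1\}^{n'\times N}$, associate the vector of the values of all conjunctions of width at most five in the bits of $(i,T)$. These vectors form $\mathcal B$, and $N\le m\le N^6$ for large $N$. Let $u^0$ correspond to $i=0$ and $T=0$.

The conjunctions on a given set of bits add up to one, so $W\subset[0,1]^m$. The formula for $a(i)$ defines a linear function with $0\le a\le1/N$ on $W$.

Index $\mathcal F$ by the pairs $(j,\omega)$, where $\omega$ is a pointer, and substitute $(z,b,b')=T_\omega$. Then $A^\pm$, $s$, $s'$ and $D$ become linear functions of $u$ with nonnegative coefficients bounded by $\mathrm{poly}$. Clearly $s(u^0)=0$. Put

$$f=A^++a(j)s+D/N,$$

so that $f-as=\sigma$. The identities in (9) and (11) are affine in $u$, so they hold on $W$. Thus (12) gives $\sigma\ge0$ on $W$. Equality holds when $i=j$, $z=z(0)$ and $D=0$. This proves a).

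(ii) *Reduction to conjunctions.* Suppose that a matrix as in b) equals

$$\sum_{q=1}^LX_q(j,\omega)B_q(i,T)$$

with nonnegative factors. We may assume that $L\le N^K$ and $\max B_q=1$. Then $X_q\le\mathrm{poly}$.

There are at most $N^{2K}$ functions $B_q(i,\cdot)$. By Lemma 4 with exponent $2K+2$, one pointer $\omega$ works for all of them. Fix it and average over the tables with $T_\omega=(z,b,b')$. Since $LN^{-2K-2}\le\delta$, we obtain

$$\sigma\approx F:=\sum_\chi M_\chi(j,i)\,\chi(z,b,b')\tag{14}$$

for all arguments. Here $\chi$ runs over the conjunctions of width at most $d$, and each $M_\chi$ is a nonnegative matrix of rank at most $L$.

For large $N$ we have $\sigma\le A^++2\Lambda/N\le A^++1$. Averaging (14) over uniform bits therefore gives

$$\sum_\chi M_\chi\le2^d(\max A^++2).\tag{15}$$

(iii) *Two evaluations of $F$.* Factor each conjunction as $\chi=\chi'(z)\chi''(b,b')$. Let $v(\chi')$ be the row $v(\alpha)$ for the set $\alpha$ of bits of $\chi'$. For $c\in\{0,1\}$ define

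$$S_c=\sum_\chi M_\chi\,(E_{v(\chi')}\chi')\,(\mu_c\chi''),\qquad G_c=\sum_\chi M_\chi\,g_{\chi'}\,(\mu_c\chi'').$$

All terms of $F$ are nonnegative, so $0\le S_c\le\sum_vE_v\mu_cF$. Now $\mu_0\sigma=A^+$ and $\mu_1\sigma=A^-$. Hence (14) and Lemma 5a) give

$$S_1\approx0\ \text{ if }\Delta>0,\qquad S_0\approx0\ \text{ if }\Delta<0.\tag{16}$$

On the other hand, Lemma 5b) and (15) give $\tilde E\mu_cF\approx S_c+\Delta G_c$. By (10), (14) and Lemma 5c),

$$\tilde E\mu_cF\approx\tilde E(A^+-c\Delta)\approx\Delta(g-c).$$

Consequently

$$S_c\approx\Delta(g-c-G_c).\tag{17}$$

(iv) *An almost triangular matrix.* Put $\Gamma=1+G_1-g$. The rank of an entrywise product is at most the product of the ranks, and there are $\mathrm{poly}$ conjunctions. Thus

$$\operatorname{rank}\Gamma\le L\cdot\mathrm{poly}.\tag{18}$$

By (13) and (15),

$$|G_1-G_0|\le\frac d\Lambda\,2^d(\max A^++2)\max_{\chi'}|g_{\chi'}|.$$

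The two maxima concern only the array and do not involve $\Lambda$. We now fix $\Lambda$ as a power of $k$ that makes this bound at most $1/8$.

Since $\Delta=N\delta(i-j)$, relations (16) and (17) give, for large $N$,

$$|\Gamma(j,i)|\le\frac{\mathrm{poly}}{N(i-j)}\ \text{ if }i>j,\qquad|\Gamma(j,i)-1|\le\frac14\ \text{ if }i<j.\tag{19}$$

(v) *Its rank.* Keep the odd rows and the even columns of $\Gamma$. This gives a square matrix of order $n_0=2^{k-1}$, whose rank we call $r_0$. By (19), its strictly upper triangular part has absolute row and column sums at most $\mathrm{poly}/N\le1/4$. That part therefore has operator norm at most $1/4$.

The lower triangular part has determinant at least $(3/4)^{n_0}$ and norm at most $2n_0$. It is within $1/4$ in operator norm of a matrix of rank $r_0$, so all but $r_0$ of its singular values are at most $1/4$. Hence

$$(3/4)^{n_0}\le(2n_0)^{r_0}(1/4)^{n_0-r_0},$$

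which gives $r_0\ge n_0\ln3/\ln(8n_0)$. Since $2^k=N^K$, this and (18) prove b). ∎

## 5. THE SIZE OF THE REINSURANCE LINEAR PROBLEM

We now show that the exponent in Proposition 2 is optimal. This remains so with equally spaced claims, a known mean and arbitrarily small uncertainty.

**Theorem 7.** *Fix $w>1$, $0\le h<1$, $\eta>0$ and $\gamma>0$. For every sufficiently small $\varepsilon$ there exist $n\le\varepsilon^{-\gamma}$ and a constrained envelope on the claims $I_\tau=\tau/n$, with $R\le1+\eta$ and with $E_pI$ the same for all priors, such that the following holds. For every floor $H\le h$, every $\varepsilon$-linearization of (3) has size at least $\varepsilon^{-1+\gamma}$.*

*Proof.* Take the objects of Theorem 6, with $K\ge8$ and $N$ to be chosen in the last step. Fix $0<\eta_0<1$ with $(1+\eta_0)^2/(1-\eta_0)\le\min(w,1+\eta)$. Put

$$n=8m+4,\qquad\lambda=\frac{\eta_0}{2n},\qquad\theta=n^{-4},\qquad\beta=\frac{1+h}2,\qquad\bar I=\frac{n+1}{2n}.$$

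(i) *The priors.* Let $\Omega^+$ be the upper half of the states. Let $q^0$ equal $(\frac12,-\frac32,\frac32,-\frac12)$ on the four middle states and zero elsewhere. Then $q^0$ annihilates affine functions of $I$, and

$$q^0(\Omega^+)=1,\qquad\langle q^0,(I-\bar I)1_{\Omega^+}\rangle=0.$$

Divide the remaining states of each half into $m$ blocks of four consecutive states. On block $e$ of the upper ($+$) or lower ($-$) half, put

$$q_e^\pm=(-\tfrac12,1,-\tfrac12,0),\qquad y_e^\pm=(0,1,0,-1),$$

and extend by zero. The vector $q_e^\pm$ annihilates affine functions of $I$, the vector $y_e^\pm$ has sum zero, and their inner product is one. For $u\in W$ define

$$p(u)=\frac1n\mathbf 1+\lambda\Big(a(u)q^0+\sum_{e=1}^mu_e(q_e^++q_e^-)\Big).$$

This is a probability vector with mean claims $\bar I$, and its entries lie between $(1-\eta_0)/n$ and $(1+\eta_0)/n$.

Let $\mathcal P=p(W)$ and $P_0=p(u^0)$. Let $r$ equal $1/n$ on the first state of each block and $(1+\eta_0)/n$ elsewhere. For $u\in\operatorname{aff}(\mathcal B)$, the condition $0\le p(u)\le r$ is equivalent to $u\ge0$. So $\mathcal P$ is a constrained envelope, and $R=r/P_0$ lies in $[1,1+\eta]$.

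(ii) *The contracts.* For $(f,s)\in\mathcal F$, define linear functions $c^\pm(u)=\sum_ec_e^\pm u_e$ by

$$c^++c^-=-\frac{\theta s}{2\lambda^2},\qquad c^+-c^-=-\frac{\theta f}\lambda,\tag{20}$$

and put

$$y^{f,s}=\beta I+\sum_e(c_e^+y_e^++c_e^-y_e^-).$$

Since $n\ge N$, we have $|c_e^\pm|=O(\mathrm{poly}/n^2)=o(1/n)$. So the increments of $y=y^{f,s}$ lie in $[h/n,1/n]$, and $y\in Y$.

For $p=p(u)$, the relations in (i) give

$$E_py=\beta\bar I+\lambda(c^++c^-),\qquad E_p\big[(y-\beta\bar I)1_{\Omega^+}\big]=\frac\beta8+\lambda c^+,\qquad p(\Omega^+)=\frac12+\lambda a,$$

where $a$ and $c^\pm$ are evaluated at $u$. In particular $E_py=\beta\bar I+o(1/n)$, so $\{y>E_py\}=\Omega^+$. Therefore

$$AD_p(y)=\frac\beta4+\lambda(c^+-c^-)-2\lambda^2a(c^++c^-)=\frac\beta4-\theta(f-as).\tag{21}$$

By Theorem 6a) and (20),

$$RAD(y^{f,s})=\beta/4,\qquad U(y^{f,s})=E_{P_0}y^{f,s}.\tag{22}$$

(iii) *The premiums.* For $u\in\mathcal B$ and $p=p(u)$, put

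$$z_u=2p\,\big(1_{\Omega^+}-p(\Omega^+)\big),\qquad\pi_u=P_0+z_u/w .$$

The vector $z_u$ has sum zero and $z_u\ge-(1+\eta_0)^2/n$, so $\pi_u$ is a probability vector. For every $y\in Y$,

$$V(y,\pi_u)-w\langle\pi_u,I\rangle=\big(RAD(y)-\langle z_u,y\rangle\big)+w\big(U(y)-E_{P_0}y\big).$$

Both brackets are nonnegative, the first by (2). Both vanish at the quota share $y=\beta I$, for which $AD_p$ and $E_p$ are constant on $\mathcal P$. Hence $\varphi(\pi_u)=w\langle\pi_u,I\rangle$.

Moreover $\langle z_u,y^{f,s}\rangle=AD_{p(u)}(y^{f,s})$. Thus (21) and (22) give the exact identity

$$V(y^{f,s},\pi_u)-\varphi(\pi_u)=\theta\big(f(u)-a(u)s(u)\big).\tag{23}$$

(iv) *The size.* Let $N$ be the largest power of two with $N^{K+27}\le1/\varepsilon$. Since $n\le12N^6$, we have $2\varepsilon/\theta\le\delta$ when $\varepsilon$ is small.

Given an $\varepsilon$-linearization of size $L$, restrict the matrix of Lemma 1 to the contracts $y^{f,s}$ and the premiums $\pi_u$, and divide it by $\theta$. By (23), its entries are within $\delta$ of $f-as$. Theorem 6b) gives $L+n\ge N^K/\mathrm{poly}$, so $L\ge N^{K-1}$. We conclude that

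$$n\le N^7\le\varepsilon^{-7/(K+27)},\qquad L\ge2^{1-K}\varepsilon^{-(K-1)/(K+27)}.$$

Choosing $K$ large in terms of $\gamma$ completes the proof. ∎

**Remark 3.** Since $\gamma$ is arbitrary, no bound $O(n^C\varepsilon^{-c})$ with constants $C$ and $c<1$ holds for all constrained envelopes. Proposition 2 attains $c=1$.

**Remark 4.** The lack of monotonicity of $RAD$ plays no role. Consider the coherent risk measure $\max_{p\in\mathcal P}\{E_py+\alpha AD_p(y)\}$, with fixed $0<\alpha\le1/2$. In the corresponding problem the premium has weight $1+w$. Proposition 2 holds with $p+2\alpha(q-tp)$ in the definition of $Z_t$.

For Theorem 7, add $\theta s/(2\alpha\lambda^2)$ to $c^+-c^-$ in (20), and take $(1+w)\pi_u=p(u)+\alpha z_u+wP_0$. This vector is nonnegative because $z_u\ge-2p(u)$. The same computation gives (23) with $\alpha\theta$ in place of $\theta$. So the exponent is again $1$, now for every $w>0$.

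**Remark 5.** Evaluating a single contract is cheaper. For $y\in Y$, the maximum in (2) is attained by restricting $p$ to one of $n$ upper sets $A$. Write

$$-2p(A)E_py=\tfrac12\big(p(A)-E_py\big)^2-\tfrac12\big(p(A)+E_py\big)^2$$

and replace the first square by $O(\varepsilon^{-1/2})$ tangent lines, in the manner of Vavasis (1992). Then $O(n\varepsilon^{-1/2})$ convex quadratic problems give $RAD(y)$ within $\varepsilon$. These problems depend on $y$. By Theorem 7, the same saving is impossible in one linear problem that serves all premiums.

## 6. CONCLUSIONS

For finitely many claim values and linear premiums, we have determined how far the linearization of Balbás et al. (2015) extends to the robust absolute deviation. With an envelope of priors it fails as an exact statement, but accuracy $\varepsilon$ costs only $O(n+\log(1/\varepsilon))$ inequalities, and the logarithm is needed. When known expectations are added, the grid of size $O(n/\varepsilon)$ has the best possible exponent among bounds polynomial in $n$. Both lower bounds hold for $w>1$. On the same sets of priors, the robust CVaR and the robust standard deviation remain cheap.

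The number of known expectations in Theorem 7 grows as $\varepsilon$ decreases, and the case of a fixed number is not settled here. The theorem also gives no lower bound for conic problems, or for algorithms that generate constraints after seeing the premium.
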